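# Line maximization along the replicator direction without strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the ascent method that maximizes a homogeneous polynomial in $n$ variables over the unit simplex by exact line maximization along the replicator direction. We ask whether it recovers the linear convergence that the replicator iteration loses when strict complementarity fails. We treat a unique global maximizer that satisfies the second order sufficient condition and has exactly one zero component, with vanishing multiplier. The answer depends on $n$ and not on the degree. For $n=3$ the method has a first integral. Every run that tends to the maximizer from a positive starting point off an explicit algebraic curve terminates or converges linearly, with an explicit factor. For $n\ge4$, if the eigenvalues of a scaled Hessian are distinct, the error is $O(1/k)$ but not $o(1/k)$ for a set of starting points of density one at the maximizer.

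**Keywords** Optimization over the simplex · Replicator transformation · Exact line search · Strict complementarity · First integral · Rate of convergence

**Mathematics Subject Classification** 90C26 · 65K05 · 37N40

## 1 Introduction

This paper concerns the problem $P$ of maximizing a homogeneous polynomial $f$ of degree $d$ over the unit simplex in $\mathbb R^n$. A classical approach iterates the replicator transformation $y(x)$, which never decreases $f$ if the coefficients are positive [3]. The speed of this iteration is governed by strict complementarity (SC). Lyubich, Maistrovskii and Ol'khovskii [5] proved for $d=2$ that it converges linearly exactly when SC holds at the limit. Ahmed and Still [1, Theorem 4] showed that SC is necessary for every $d$. They therefore proposed to maximize $f$ along the ray from $x$ through $y(x)$ [1, Method 2]. This ascent method was faster in their experiments, but they proved no rate for it.

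We ask whether the line maximization removes the obstacle that motivated it. *Does the ascent method converge linearly when SC fails?*

The closest rate results that we know concern quadratic $f$. Tseng, Bomze and Schachinger [8] study line search methods for a family of directions that contains the replicator direction. They obtain sublinear upper bounds, and linear convergence under assumptions that include SC. Sublinear upper bounds for related methods with Armijo steps are given in [4]. To our knowledge, neither linear convergence without SC nor a lower bound has been proved for the ascent method.

We answer the question, for every $d\ge2$, at the simplest maximizers where SC fails (Definition 1). For $n=3$ the answer is yes, except for starting points on an algebraic curve. The reason is a conservation law that does not depend on $f$. For $n\ge4$, under a generic eigenvalue condition, the answer is no. For a proportion of starting points that tends to one near the maximizer $\bar x$, the upper limit of $k\|x^{(k)}-\bar x\|$ is positive and finite.

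Our analysis borrows from the theory of Euclidean steepest descent on a quadratic, which goes back to Akaike [2]. There the one-step convergence factor is monotone along each run (see also [6]), and Lemma 2 adapts this fact. Yu [9] completed Akaike's analysis and showed that ill-conditioning slows down typical runs only in the presence of an intermediate eigenvalue. Our distinction between $n=3$ and $n\ge4$ is analogous, with the vanishing multiplier acting as an eigenvalue zero. In [2, 6, 9], however, the metric is fixed and convergence is always linear. Here the metric degenerates along the run, and the order of convergence itself changes.

Section 2 describes the method and introduces local coordinates. Section 3 constructs a region near the maximizer in which runs are trapped. The main results are proved in Sect. 4 and applied to two examples in Sect. 5. Section 6 lists what remains open.

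## 2 Preliminaries

Let $n\ge3$, let $f$ be a homogeneous polynomial of degree $d\ge2$, and let $e$ be the all-ones vector. We consider

$$P:\quad \max f(x)\quad\text{s.t.}\quad x\in\Delta_n=\{x\in\mathbb R^n\mid e^Tx=1,\ x\ge0\}.$$

Put
$$p(x)=\nabla f(x)-(x^T\nabla f(x))\,e,\qquad s_i(x)=x_ip_i(x).$$
On $\Delta_n$ we have $x^Tp(x)=0$, so $s(x)$ lies in $S=\{s\mid e^Ts=0\}$. If $f$ has positive coefficients, the replicator transformation satisfies $y(x)-x=s(x)/(d\,f(x))$. Method 2 of [1], with tolerance zero, therefore takes the following form.

**Ascent method** Given $x^{(k)}\in\Delta_n$, stop if $s(x^{(k)})=0$. Otherwise let $x^{(k+1)}=x^{(k)}+t_ks(x^{(k)})$, where $t_k\ge0$ maximizes $f$ on the part of this ray that lies in $\Delta_n$.

Adding a multiple of $(e^Tx)^d$ to $f$ does not change $s$ on $\Delta_n$, so no sign condition on the coefficients is needed. A sequence generated by the method is called a *run*. Primes refer to the next iterate, so that $x'=x+ts$, $p'=p(x')$, and so on. If $x'>0$, the step size is a stationary point of the line maximization, and thus

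$$s^Tp'=\sum_i x_ip_ip_i'=0. \tag{1}$$

**Definition 1** The point $\bar x$ is a *simply degenerate maximizer* if it is the unique global maximizer of $P$ and

- $\bar x_1,\dots,\bar x_{n-1}>0$, $\bar x_n=0$ and $p(\bar x)=0$,
- $H=-\nabla^2f(\bar x)$ is positive definite on $S$.

The multiplier of the constraints $x\ge0$ is $-p(\bar x)$, so SC fails at the index $n$. The cone of critical directions is a half-space of $S$. Hence the condition on $H$ is exactly the second order sufficient condition.

Fix such a point $\bar x$. On $S_0=\{s\in S\mid s_n=0\}$ we use the Shahshahani inner product $\sum_{i<n}s_i\tilde s_i/\bar x_i$ [7]. Let $b_1,\dots,b_{n-2}$ be an orthonormal basis of $S_0$ that diagonalizes the form $s^THs$, and put
$$\lambda_i=b_i^THb_i,\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_{n-2}),\qquad \kappa=\min\{s^THs\mid s\in S,\ s_n=1\}.$$
Let $b_0$ attain this minimum. It is $H$-orthogonal to $S_0$. Dividing $f$ by $\kappa$ leaves all runs unchanged and replaces $\lambda_i$ by $\lambda_i/\kappa$. *In all expansions and proofs we assume $\kappa=1$.*

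We write $x=\bar x+\sum_i z_ib_i+vb_0$, so that $v=x_n$. The Euclidean norm in the coordinates $(z,v)$ is denoted by $|\cdot|$, and $r=|(z,v)|$. Then
$$F:=f(\bar x)-f(x)=\tfrac12(z^T\Lambda z+v^2)+O(r^3).$$
Let $h$ be the gradient of $F$ in these coordinates. Since $s=(\operatorname{diag}(x)-xx^T)\nabla f$, the coordinate vector of $s$ is $-Wh$ with
$$W=\begin{pmatrix}I+O(r)&O(v)\\O(v)&v(1-v)\end{pmatrix}.$$
Here the upper left block equals $I$ at $\bar x$ because the $b_i$ are orthonormal. The other blocks have the stated form because the last column of $\operatorname{diag}(x)-xx^T$ is $v(e_n-x)$. Let $-u\in\mathbb R^{n-2}$ be the $z$-part of $s$. We obtain

$$\begin{aligned}u&=\Lambda z+O(r^2),& h&=(u,v)+O(r^2),\\ s&=-\big(u,\ v\,(v+O(|u|+r^2))\big),& Ds&=-\operatorname{diag}(\Lambda,0)+O(r).\end{aligned}\tag{2}$$

Fix a small convex open neighborhood $U$ of $\bar x$ in the affine hull of $\Delta_n$. We choose it so that on $U$ the function $F$ is strongly convex, $(u,v)$ are analytic coordinates, and $r$ is comparable to $|u|+|v|$.

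**Remark 1** The sets $\{x\in\Delta_n\mid F\le\varepsilon\}$ shrink to $\bar x$ as $\varepsilon\to0$. Near $\bar x$ the step is therefore unique, and any feasible stationary point of the line maximization in $U$ is the next iterate. A fixed small step size is always feasible and gains at least a constant times $\sum_ix_ip_i^2$. So all limit points of a run are zeros of $s$ (cf. [1, Sect. 4.3]). By (2), $\bar x$ is an isolated zero. Hence every run that starts close to $\bar x$ ends at $\bar x$ or converges to it.

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $f$, as do the constants in $O(\cdot)$. We write $a\asymp b$ for $cb\le a\le Cb$.

## 3 The ascent method near a degenerate maximizer

For $x\in U$ with $v>0$ and $u\ne0$ define
$$\theta=\frac{v^{3/2}}{|u|},\qquad \sigma=\frac{|u|}{v}+\frac{v^2}{|u|}=\sqrt v\,(\theta+\theta^{-1}),\qquad g=(|u|^2+v^3)^{1/2}.$$
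Let $\Omega_\eta$ be the set where $\sigma<\eta$, with $\eta>0$ always sufficiently small. On $\Omega_\eta$ we have
$$2\sqrt v\le\sigma,\qquad v^2\le\sigma|u|,\qquad |u|\le\sigma v,\qquad r\asymp v,\qquad F\asymp v^2 .$$
In particular, $\Omega_\eta$ is an open set of positive points of $\Delta_n$ close to $\bar x$.

**Lemma 1** *On $\Omega_\eta$ the ascent method is an analytic map $x'=T(x)$, and $x'>0$. With $\xi=x'-x$ we have:*

(a) $t=\big(|u|^2+v^3(1+O(\sigma))\big)/u^T\Lambda u\asymp1+\theta^2$,

(b) $|\xi|\asymp\sigma v$ *and* $F-F'\asymp|\xi|^2$,

(c) $v'=v-tv^2(1+O(\sigma))=v(1+O(\sigma^2))$ *and* $u'=(I-t\Lambda)u+O(\sigma v^2)$,

(d) $u^Tu'=-v^3(1+O(\sigma))$ *and* $\sigma'\le C\sigma$.

*Proof* By (2), $s=-(u,v^2(1+O(\sigma)))$ and $h=(u,v)+O(v^2)$. Hence $-h^Ts=g^2(1+O(\sigma))$. Moreover, $s^T\nabla^2F\,s=u^T\Lambda u\,(1+O(\sigma))$ when the Hessian is taken at any point within distance $v$ of $x$. So the derivative of $F(x+ts)$ vanishes at some $t\asymp g^2/|u|^2=1+\theta^2$, for which the step has length $\asymp g^2/|u|=\sigma v$. The resulting point is positive, and it is $x'$ by Remark 1. The implicit function theorem shows that $T$ is analytic. Taylor expansion at $x'$ completes (b).

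Since $tv=O(\sigma^2)$, the formulas for $s$ and $Ds$ give (c). By (1),
$$0=-h'^Ts=(u'+O(v^2))^Tu+v^3(1+O(\sigma)).$$
This is the first part of (d), and substituting $u'$ from (c) gives (a). Finally, $v^3/(2|u|)\le|u'|\le|u|+C|\xi|\le C\sigma v$, which yields $\sigma'\le C\sigma$. $\square$

By (b), the relative gain $\gamma=(F-F')/F$ satisfies $\gamma\asymp\sigma^2$. The next lemma shows that $\gamma$ can hardly increase. Its proof uses that the only term caused by the degenerating metric has a favorable sign.

**Lemma 2** *If $x,x'\in\Omega_\eta$, then $\gamma'\le\gamma\,(1+C(|\xi|+|\xi'|))$.*

*Proof* Let $\langle\cdot,\cdot\rangle$ be the inner product given by $\nabla^2F(x')$. Let $a,a'$ be the corresponding norms of $\xi,\xi'$, and put $\varepsilon=a+a'=O(v)$. Since $h'^T\xi=h''^T\xi'=0$, Taylor expansion at $x'$ gives
$$F-F'=\tfrac12a^2(1+O(\varepsilon)),\qquad F'-F''=\tfrac12a'^2(1+O(\varepsilon)),$$
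$$h'^T\xi'=-a'^2(1+O(\varepsilon)),\qquad h^T\xi'=h'^T\xi'-\langle\xi,\xi'\rangle+O(a^2a').$$
We also compute $h^T\xi'$ in the original variables. By $x_i'=x_i+tx_ip_i$ and (1),
$$-h^T\xi'=t'\sum_ip_ix_i'p_i'=\sum_i(tx_ip_i^2)\,(t'p_i').$$
The weights $tx_ip_i^2$ are nonnegative, with sum $-h^T\xi=O(a^2)$. The factor $t'p_i'=(x_i''-x_i')/x_i'$ is $O(a')$ for $i<n$. For $i=n$ it is negative by Lemma 1(c). Thus $-h^T\xi'\le Ca^2a'$, and
$$\chi:=-\frac{\langle\xi,\xi'\rangle}{aa'}\ge\frac{a'}a(1-C\varepsilon)-C\varepsilon .$$
As $|\chi|\le1$, it follows that $(a'/a)^2\le\chi^2+C\varepsilon$.

The vector $\zeta=\nabla^2F(x')^{-1}h'$ satisfies
$$\langle\zeta,\xi\rangle=0,\qquad\langle\zeta,\xi'\rangle=-a'^2(1+O(\varepsilon)),\qquad\langle\zeta,\zeta\rangle=2F'(1+O(v)).$$
Bessel's inequality for $\xi'/a'$ and the orthogonal pair $\xi,\zeta$ now gives
$$\frac{F'-F''}{F-F'}+\frac{F'-F''}{F'}\,(1+O(v))\le1+C\varepsilon .$$
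The term $O(v)$ contributes $O(a'^2/v)=O(\varepsilon)$. Without it, the left side equals $\gamma'/\gamma$. $\square$

**Lemma 3** *For each small $\eta$ there is $\eta_0\in(0,\eta)$ such that every run starting in $\Omega_{\eta_0}$ is infinite and stays in $\Omega_\eta$. Such a run satisfies $\gamma_j\le2\gamma_k$ for $j\ge k$, and $\|x^{(k)}-\bar x\|\le C/k$ for $k\ge1$.*

*Proof* Suppose that $x^{(0)},\dots,x^{(l)}\in\Omega_\eta$. For $k\le l$, Lemma 1(b) gives $|\xi_k|\ge cv_k^{3/2}\ge cF_k^{3/4}$. As in the usual Łojasiewicz argument,
$$|\xi_k|\le C\,\frac{F_k-F_{k+1}}{F_k^{3/4}}\le C\big(F_k^{1/4}-F_{k+1}^{1/4}\big).$$
Hence $\sum_{k\le l}|\xi_k|\le CF_0^{1/4}\le C\eta$, and Lemma 2 yields $\gamma_j\le2\gamma_k$ for $k\le j\le l$. By $\gamma\asymp\sigma^2$ and Lemma 1(d), we get $\sigma_{l+1}\le C\sigma_0$. This is less than $\eta$ if $\eta_0/\eta$ is small, so the run stays in $\Omega_\eta$ by induction. Finally, Lemma 1(a),(c) gives $1/v_{k+1}\ge1/v_k+c$. $\square$

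## 4 Convergence rates of the ascent method

### 4.1 A first integral for $n=3$

For $\ell\in\mathbb R^3$ put
$$m(\ell)=\big(\ell_1(\ell_2-\ell_3),\ \ell_2(\ell_3-\ell_1),\ \ell_3(\ell_1-\ell_2)\big).$$
If $m(\ell)=0$, then either all $\ell_i$ are equal or two of them vanish. Since $x^Tp(x)=0$, it follows that $m(p(x))\ne0$ whenever $x>0$ and $s(x)\ne0$. The following result needs no assumption on the maximizers of $f$.

**Theorem 1** *Let $n=3$ and $m=m(p(x^{(0)}))$. As long as $x^{(k)}>0$ and $s(x^{(k)})\ne0$, the vector $m(p(x^{(k)}))$ is a nonzero multiple of $m$. Moreover, the coefficient vector $\ell=x^{(k)}\times s(x^{(k)})$ of the search line satisfies*
$$Q(\ell):=m_1\ell_2\ell_3+m_2\ell_3\ell_1+m_3\ell_1\ell_2=0 .$$

*Proof* For $\ell=x\times s$ we have $\ell_1=x_2x_3(p_3-p_2)$ and
$$\ell_2-\ell_3=x_1\big(x_3(p_1-p_3)+x_2(p_1-p_2)\big)=x_1(p_1-x^Tp)=x_1p_1 .$$
These formulas and their cyclic permutations give
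$$m(x\times s)=-x_1x_2x_3\,m(p). \tag{3}$$
If $x'>0$, then $p'$ is orthogonal to $s$ by (1). It is also orthogonal to $x'$, and hence to $x$. So $p'$ is a multiple of $x\times s$, and (3) proves the first claim by induction. The second follows from (3) and the identity
$$m_1(\ell)\ell_2\ell_3+m_2(\ell)\ell_3\ell_1+m_3(\ell)\ell_1\ell_2=0.\qquad\square$$

**Remark 2** Suppose that $m_1m_2m_3\ne0$. The search line meets the line $x_i=0$ at $t=-1/p_i$. Theorem 1 thus says that the three extended sides of the triangle cut every search line of a run in the same ratio. The equation $Q(\ell)=0$ describes the tangents of a parabola that touches these three lines. With $a_i=1/p_i(x^{(0)})$, the search lines have the form $\sum_ix_i/(a_i-\tau)=0$. These are the coordinate lines of the classical elliptic coordinates of the point $(\sqrt{x_1},\sqrt{x_2},\sqrt{x_3})$ on the sphere. So the method is alternating coordinate ascent in a coordinate system selected by the starting point.

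### 4.2 The rate for $n=3$

Let $\bar x=(\bar x_1,\bar x_2,0)$ be a simply degenerate maximizer. Put $\|s\|_H=(s^THs)^{1/2}$ and $b=(1,-1,0)$, and define the polynomial
$$G(x)=\bar x_1m_1(p(x))-\bar x_2m_2(p(x))=p_1p_2-p_3(\bar x_1p_1+\bar x_2p_2).$$

**Theorem 2** *Let $n=3$ and let $\bar x$ be a simply degenerate maximizer. Consider an infinite run with $x^{(0)}>0$ that converges to $\bar x$, and let $m=m(p(x^{(0)}))$.*

(a) *If $G(x^{(0)})\ne0$, the convergence is linear. With $\omega=\bar x_1\bar x_2m_3/G(x^{(0)})$ and $w=e_3-\bar x+\omega b$,*
$$\lim_{k\to\infty}\frac{\|x^{(k+1)}-\bar x\|_H}{\|x^{(k)}-\bar x\|_H}=q:=\frac{|b^THw|}{\|b\|_H\|w\|_H}<1 .$$

(b) *If $G(x^{(0)})=0$, then $k\,x_3^{(k)}\to\lambda_1/(2\kappa)$.*

*Both cases occur for starting points arbitrarily close to $\bar x$. The set $\{x\in\Delta_3\mid G(x)=0\}$ is contained in an algebraic curve and has measure zero.*

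*Proof* Zero components remain zero, so only $x_3$ can vanish along the run. On the edge $x_3=0$, one step leads to a zero of $s$. As the run is infinite, all iterates are positive and Theorem 1 applies.

(a) Consider the quadratic form $Q_x(s)=Q(x\times s)$ on the plane $S$. For $s=\alpha(e_3-\bar x)+\beta b$ we have $\bar x\times s=(\alpha\bar x_2,-\alpha\bar x_1,-\beta)$, and so
$$Q_{\bar x}(s)=\alpha\,\big(\beta\,G(x^{(0)})-\alpha\,\bar x_1\bar x_2m_3\big).$$
This form is nondegenerate, with the distinct null lines $\mathbb Rb$ and $\mathbb Rw$. For $x$ near $\bar x$, the form $Q_x$ therefore has exactly two null lines, which tend to $\mathbb Rb$ and $\mathbb Rw$ as $x\to\bar x$.

Write $s^{(k)}=s(x^{(k)})$. Since $x^{(k+1)}\times s^{(k)}=x^{(k)}\times s^{(k)}$, both $s^{(k)}$ and $s^{(k+1)}$ are null vectors of $Q_{x^{(k+1)}}$. They are not parallel, because $p(x^{(k+1)})$ annihilates only the first. So the search directions eventually alternate between the two null lines, and the absolute cosine of their $H$-angle tends to $q$.

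Let $a_k=x^{(k)}-\bar x$. By (1), $a_{k+1}^THs^{(k)}=O(\|a_{k+1}\|^2\|s^{(k)}\|)$. Thus the $H$-angle between $a_{k+1}$ and $s^{(k)}$ tends to $\pi/2$. The vectors $a_k$ and $a_{k+1}$ have the same component $H$-orthogonal to $s^{(k)}$, and its length is $(1+o(1))\|a_{k+1}\|_H$. This length is also $(q+o(1))\|a_k\|_H$, because $S$ is a plane and $a_k$ is asymptotically $H$-orthogonal to $s^{(k-1)}$. This proves (a).

(b) Here $u$ is a scalar, and we may take $b_1=\sqrt{\bar x_1\bar x_2}\,b$. For positive $x$ near $\bar x$, (2) gives
$$p_1p_2=\frac{s_1s_2}{x_1x_2}=-u^2+O(|u|r^2+r^4),\qquad p_3=-v+O(|u|+r^2),$$
and $\bar x^Tp=(\bar x-x)^Tp=\lambda_1z^2+v^2+O(r^3)$. Consequently
$$G=v^3-u^2+O(|u|r^2+r^4). \tag{4}$$
By Theorem 1, $G$ vanishes along the whole run. So (4) first gives $u=O(r^{3/2})$, hence $r\asymp v$, and then $u^2=v^3(1+O(\sqrt v))$. In particular $\sigma_k\to0$. Lemma 1 now yields $t_k\to2/\lambda_1$ and $1/v_{k+1}-1/v_k\to2/\lambda_1$, which proves (b).

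Finally, fix a small $v>0$. By (4), $G>0$ at $u=v^{3/2}/2$ and $G<0$ at $u=2v^{3/2}$. So $G$ does not vanish identically on $\Delta_3$. The points with $u$ in this range lie in $\Omega_{\eta_0}$, and Lemma 3 shows that both cases occur. $\square$

### 4.3 The rate for $n\ge4$

In this subsection $n\ge4$ and $\lambda_1,\dots,\lambda_{n-2}$ are pairwise distinct. We shall see that a run in $\Omega_{\eta_0}$ can have error $o(1/k)$ only if $\theta_k$ eventually stays far from $1$. Along such runs the map $T$ expands a finite measure so strongly that they must form a null set.

We begin with the Jacobian of $T$. Put $\beta_i=1-t\lambda_i$.

**Lemma 4** *Let $c_0>0$. If $x\in\Omega_\eta$ and $\min_i|\beta_i|\ge c_0\theta^2$, then*
$$|\det DT(x)|=(1+O(\sigma))\prod_i|\beta_i|,$$
*where the constant in $O(\sigma)$ and the admissible $\eta$ depend on $c_0$.*

*Proof* Let $B=I+t\,Ds$, so that $DT=B+s\nabla t^T$. Differentiating $h(T(x))^Ts(x)=0$ gives $s^T\nabla^2F(x')DT+h'^TDs=0$. Suppose that $B$ is invertible, and apply this relation to $B^{-1}s$. Using $t\,Ds\,B^{-1}s=s-B^{-1}s$ and $h'^Ts=0$, we find
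$$\det DT=\det B\,(1+\nabla t^TB^{-1}s)=\det B\;\frac{h'^TB^{-1}s}{t\,s^T\nabla^2F(x')s}. \tag{5}$$
By Lemma 1 and its proof, the denominator equals $g^2(1+O(\sigma))$.

Write $B=B_0+R$ with $B_0=\operatorname{diag}(\beta_1,\dots,\beta_{n-2},1)$. Then $|R|=O(tv)$ and $|B_0^{-1}|=O(1+\theta^{-2})$, so $|B_0^{-1}||R|=O(\sigma^2)$. Thus $B$ is invertible, $\det B=(1+O(\sigma^2))\prod_i\beta_i$, and
$$B^{-1}=B_0^{-1}-B_0^{-1}R\,(I+B_0^{-1}R)^{-1}B_0^{-1}.$$
By (2), Lemma 1(c) and $v^2/\theta^2\le\sigma|u|$,
$$B_0^{-1}h'=\big(u+O(\sigma|u|),\ v(1+O(\sigma))\big),\qquad |B_0^{-1}s|=O(|u|^3/v^3+v^2).$$
Hence $h'^TB_0^{-1}s=-g^2(1+O(\sigma))$. The remaining part of $h'^TB^{-1}s$ is bounded by
$$Cv\cdot tv\cdot\Big(\frac{|u|^3}{v^3}+v^2\Big)=Ct|u|^2\Big(\frac{|u|}v+\frac{v^4}{|u|^2}\Big)=O(\sigma g^2).$$
The claim now follows from (5). $\square$

Let $\delta>0$ be small. In view of $t\asymp1+\theta^2$, we call $x\in\Omega_\eta$ *short* if $\theta<\delta$, *long* if $\theta>1/\delta$, and *balanced* otherwise. Let $E$ be the set of points whose run stays in $\Omega_\eta$ and contains no balanced point. This is a Borel set, and $T(E)\subset E$. In the next two lemmas no constant depends on $\delta$ or $\eta$.

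**Lemma 5** *There is $c_0>0$ such that, for all small $\delta$ and $\eta$, every $x\in E$ satisfies*
$$\min_i|\beta_i|\ge c_0\theta^2\qquad\text{and}\qquad\prod_i|\beta_i|\ge\frac{c_0}{\delta}\Big(\frac{g'}g\Big)^3 .$$

*Proof* If $x$ is long, then $|\beta_i|\asymp\theta^2$ for all $i$, and $g'\le C\theta g$ by Lemma 1(c). There are $n-2\ge2$ factors, so $\prod_i|\beta_i|\ge c\theta^4\ge c\theta(g'/g)^3$. This proves the claim for long points. We treat short points in three steps.

*Step 1: Euclidean steepest descent.* For $u\neq0$ put
$$\Phi(u)=u-\frac{|u|^2}{u^T\Lambda u}\Lambda u,\qquad|u|_*^2=u^T\Lambda^{-1}u,\qquad\rho(u)=\frac{|\Phi(u)|_*}{|u|_*}.$$
We recall some classical facts (cf. [2, 6]). The function $\rho$ is homogeneous of degree zero and Lipschitz on the unit sphere. Since $|\Phi(u)|_*^2=|u|_*^2-|u|^4/u^T\Lambda u$, it is bounded by some $\rho_0<1$. If $\Phi(u)\ne0$, then $u^T\Phi(u)=0$ implies $u^T\Lambda^{-1}\Phi(\Phi(u))=|\Phi(u)|_*^2$. The Cauchy–Schwarz inequality then gives $\rho(u)\le\rho(\Phi(u))$.

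By Lemma 1(a),(c), the ascent method is related to $\Phi$ by
$$(I-t\Lambda)u=\Phi(u)+O(\theta^2|u|),\qquad u'=\Phi(u)+O(\theta^2|u|). \tag{6}$$

*Step 2: at a short point of $E$, the vector $u$ is almost an eigenvector of $\Lambda$.* Consider the run that starts at such a point. While its points are short, (6) gives $|u'|_*\le(\rho_0+C\delta^2)|u|_*$. So $v^{3/2}/|u|_*\asymp\theta$ grows at least by a fixed factor larger than one in each step. Hence there is a first $j$ for which $x^{(j+1)}$ is long, and $\sum_{k\le j}\theta_k^2\le C\delta^2$.

We have $|u^{(j+1)}|<\delta v_j^{3/2}<\delta^2|u^{(j)}|$, so $\rho(u^{(j)})\le C\delta^2$ by (6). For $k<j$, Step 1 gives
$$\rho(u^{(k)})\le\rho(u^{(k+1)})+C\,\frac{\theta_k^2|u^{(k)}|}{|u^{(k+1)}|}\le\rho(u^{(k+1)})+C\theta_k\theta_{k+1}.$$
(This is trivial if $\Phi(u^{(k)})=0$.) Summation yields $\rho(u)\le C\delta^2$ at the starting point. By (6),
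$$|(I-t\Lambda)u|\le C\delta^2|u|,\qquad g'\le C\delta g. \tag{7}$$
Let $u_l$ be a component of $u$ of largest modulus. Then $|\beta_l|\le C\delta^2$. As the $\lambda_i$ are distinct, it follows that
$$|\beta_i|\asymp1\quad\text{and}\quad|u_i|\le C\delta^2|u|\qquad\text{for } i\ne l. \tag{8}$$

*Step 3: a lower bound for $|\beta_l|$.* Lemma 1(a) says that $\sum_i\beta_iu_i^2=-v^3(1+O(\sigma))$. For $i\ne l$, Lemma 1(c) gives $\beta_iu_i^2=(u_i')^2/\beta_i+O(\sigma v^3)$. Therefore
$$-\beta_lu_l^2=\sum_{i\ne l}\frac{(u_i')^2}{\beta_i}+v^3(1+O(\sigma)). \tag{9}$$
If $x'$ is long, then $|u'|^2\le\delta^2v^3$, and the last term dominates the right side.

If $x'$ is short, then (8) holds at $x'$ with some index $l'$. We have $l'\ne l$, since otherwise $|u^Tu'|\ge|u||u'|/2\ge v^3/(4\delta^2)$, contrary to Lemma 1(d). As $v^3\le2\delta^2|u'|^2$, the term $i=l'$ dominates the right side of (9).

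In both cases $|\beta_l|\ge c\,g'^2/|u|^2$. Since $g'^2\ge v^3/2$, this and (8) prove the first claim. By (7) and (8) we also get $\prod_i|\beta_i|\ge c(g'/g)^2\ge(c/\delta)(g'/g)^3$. $\square$

**Lemma 6** *For all small $\delta$ and $\eta$, the set $E$ has measure zero.*

*Proof* Let $\psi=(v^{3/2}/g)^3$, so that $0<\psi\le1$. Lemmas 4 and 5 and $v'\ge v/2$ give
$$|\det DT(x)|\;\psi(T(x))\ge\frac c\delta\,\psi(x)\qquad\text{for } x\in E .$$
If $x\in E$ and $T(x)=\tilde x$, then $(x,t)$ solves the polynomial system
$$x+ts(x)=\tilde x,\qquad h(x+ts(x))^Ts(x)=0$$
of $n$ equations in $n$ unknowns. Its Jacobian determinant at this solution is $s^T\nabla^2F(x')s\cdot\det DT(x)\ne0$. By Bézout's theorem, the number of nonsingular solutions is at most the product of the degrees. So each point has at most $M=M(n,d)$ preimages in $E$. The area formula and $T(E)\subset E$ now yield
$$\frac c\delta\int_E\psi\le\int_E(\psi\circ T)\,|\det DT|\le M\int_E\psi<\infty .$$
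For $\delta<c/M$ this forces $\int_E\psi=0$. $\square$

**Theorem 3** *Let $n\ge4$ and let $\bar x$ be a simply degenerate maximizer with pairwise distinct $\lambda_1,\dots,\lambda_{n-2}$. There are constants $c_*,C_*>0$ with the following property. Call a starting point slow if its run is infinite, consists of positive points, and satisfies*
$$c_*\le\limsup_{k\to\infty}\,k\,\|x^{(k)}-\bar x\|\le C_* .$$

(a) *Almost every point of a nonempty open subset of $\Delta_n$ is slow.*

(b) *The proportion, by volume, of slow points in $\{x\in\Delta_n\mid\|x-\bar x\|<\varepsilon\}$ tends to $1$ as $\varepsilon\to0$.*

*Proof* (a) Fix $\delta,\eta$ as in Lemma 6 and $\eta_0$ as in Lemma 3. In the coordinates $(u,v)$ one sees that $\Omega_\eta$ is connected, because $u$ has at least two components. The analytic function $\det DT$ is nonzero at long points by Lemma 4, and hence almost everywhere on $\Omega_\eta$. So preimages of null sets under $T$ are null, and $\bigcup_{k\ge0}T^{-k}(E)$ is null.

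Consider a run that starts in $\Omega_{\eta_0}$ outside this set. Lemma 3 gives the upper bound. The run contains infinitely many balanced points $x^{(k)}$ with $k\ge1$, and at each of them $\sigma_k^2\le4v_k/\delta^2$. By Lemma 3 there is a constant $K$, depending on $\delta$, such that $\gamma_j\le Kv_k$ for all $j\ge k$. For $j=k+\lfloor1/(2Kv_k)\rfloor$ we obtain $F_j\ge F_k/2$, and hence $v_j\ge cv_k$. As $j\ge1/(2Kv_k)$, we conclude that $jv_j\ge c/K$. This is the lower bound.

(b) In the coordinates $w=(z,v)$ put $T_\varepsilon(w)=T(\varepsilon w)/\varepsilon$, where $T$ is defined near $\bar x$ by Remark 1. The functions $F(\varepsilon w)/\varepsilon^2$ and $s(\varepsilon w)/\varepsilon$ are polynomials in $(\varepsilon,w)$. At $\varepsilon=0$ they equal $\frac12(z^T\Lambda z+v^2)$ and $-(\Lambda z,0)$. By the implicit function theorem and Remark 1, $T_\varepsilon$ converges in $C^1$, on compact subsets of $Z=\{z\ne0,\ v>0\}$, to
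$$T_0(z,v)=\big((I-\tau\Lambda)z,\ v\big),\qquad\tau=\frac{z^T\Lambda^2z}{z^T\Lambda^3z}.$$
Formula (5) gives $\det DT_0=-\det(I-\tau\Lambda)$ wherever the right side is nonzero. This is the case almost everywhere, since $\tau$ is a nonconstant rational function. So for almost every $w\in Z$, all iterates $T_0^j(w)=(z^{(j)},v)$ lie in $Z$ and are regular points of $T_0$.

Fix such a $w$. Since $\Lambda z^{(j+1)}=\Phi(\Lambda z^{(j)})$ and $\rho\le\rho_0<1$, there is $j$ with $|\Lambda z^{(j)}|<\eta_0v/2$. The second summand of $\sigma$ is $O(\varepsilon)$ at $T^j(\varepsilon w)$, locally uniformly in $w$. Hence $w$ has a neighborhood $V$ such that, for all small $\varepsilon$, the map $T^j$ is a local diffeomorphism from $\varepsilon V$ into $\Omega_{\eta_0}$. By the proof of (a), almost every point of $\varepsilon V$ is slow.

For small $\varepsilon$, the set in (b) is $\varepsilon$ times a fixed half-ellipsoid. Finitely many of the neighborhoods $V$ cover this half-ellipsoid up to a set of arbitrarily small measure. This proves (b). $\square$

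## 5 Examples

The numbers below are computed from the formulas of Sect. 4 or quoted from [1].

**Example 1** (cf. [1, Example 3]) Let $n=3$, $d=2$ and
$$f(x)=-(x_1-x_2+x_3)^2-x_3^2 .$$
The maximizer $\bar x=(\frac12,\frac12,0)$ is simply degenerate, with $\lambda_1=\kappa=2$. The starting point $x^{(0)}=(0.3,0.2,0.5)$ used in [1] gives
$$p(x^{(0)})=(0.02,\ 2.42,\ -0.98),\qquad\omega=\frac{147}{311},\qquad q=\frac{605}{\sqrt{605^2+311^2}}\approx0.889 .$$
After one step $f\approx-0.031$, whereas $f\le-1/5$ at all zeros of $s$ other than $\bar x$. So the run ends at $\bar x$ or converges to it linearly with factor $q$. The replicator iteration from the same point is sublinear. We have $\|x^{(1)}-\bar x\|\,q^{19}\approx0.027$, in agreement with the error $3\cdot10^{-2}$ reported in [1] after 20 steps.

For an infinite run that tends to $\bar x$ from a positive point with $G=0$, Theorem 2(b) gives $x_3^{(k)}\sim1/(2k)$.

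**Example 2** Adding one variable to [1, Example 2], take $n=4$, $d=2$ and
$$f(x)=-(x_1-x_2)^2-(x_1-x_3)^2-x_4^2 .$$
The maximizer $\bar x=(\frac13,\frac13,\frac13,0)$ is simply degenerate, with $\lambda_1=\frac23$ and $\lambda_2=2$. So Theorem 3 applies, although $f$ is a strongly concave quadratic on $\Delta_4$.

## 6 Conclusion

We have examined whether exact line maximization along the replicator direction compensates for a failure of strict complementarity at a simply degenerate maximizer. With three variables it does so for almost every starting point whose run tends to the maximizer, because of a first integral. With four or more variables and distinct eigenvalues $\lambda_i$, most nearby starting points give an error that is $O(1/k)$ and not $o(1/k)$. Experiments with three variables can therefore overstate the benefit of the line maximization.

The lower bound in Theorem 3 concerns the upper limit, and we do not know whether $k\|x^{(k)}-\bar x\|$ typically converges. We have not treated multiple eigenvalues, maximizers with several zero components, or the approximate line maximization proposed in [1] for $d>2$.
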